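# Using the Longest Tour of a Split Chain to Choose a Burn-in

Claude

*Autonomous unpublished manuscript*

AMS *subject classifications.* Primary 60J05; secondary 60J22, 65C05

Abbreviated title. Burn-in from the longest tour

Key words and phrases. Burn-in, Gibbs sampler, Minorization condition, Regeneration, Ritt operator, Split chain

## Abstract

Let $P$ be a positive Harris recurrent Markov kernel with invariant distribution $\pi$, and suppose that $P(x,\cdot)\ge s(x)\nu(\cdot)$. Hobert, Jones and Robert approximate $\pi$ by using simulated tour lengths to estimate the law of a mixing variable $T^*$. We ask whether the same simulation reveals a burn-in for the chain itself. If $P$ is reversible with nonnegative spectrum, we show that $\|\nu P^n-\pi\|\le\Pr(T^*>n)$. This is asymptotically exact when the right side is regularly varying. If $P$ is a product of $k$ such kernels, as every deterministic-scan Gibbs sampler is, a similar bound holds with universal constants, a geometric sum of copies of $T^*$, and a slowdown of order $k$. That order is optimal for such products. In the reversible case, the longest simulated tour is therefore a burn-in whose error never exceeds the error of the estimated mixture weights. If tour lengths have finite variance and $\nu\ne\pi$, it is asymptotically more accurate than the mixture approximation. In the same case, and with no tail assumption, we give a finite-sample confidence bound on the distance to $\pi$ conditioned on regeneration within the burn-in.

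## 1 Introduction

Suppose that we wish to sample from a distribution $\pi$, and that we can simulate a Markov kernel $P$ that leaves $\pi$ invariant and satisfies $P(x,\cdot)\ge s(x)\nu(\cdot)$. The chain then splits into independent tours. Hobert, Jones and Robert (2003), hereafter HJR, start from the representation

$$\pi=\sum_{t=1}^\infty p_t\,Q_t ,\tag{1}$$

in which each $Q_t$ can be sampled and $p_t=\Pr(T^*=t)$ is determined by the law of the tour length. They estimate the weights from $m$ simulated tours and obtain $\hat\pi=\sum_t\hat p_tQ_t$. Writing $\|\cdot\|$ for the largest difference over measurable sets, their error analysis rests on

$$\|\hat\pi-\pi\|\le\Delta_m:=\frac12\sum_{t=1}^\infty|\hat p_t-p_t| .\tag{2}$$

They propose $\hat\pi$ as a substitute for burn-in because a sufficient burn-in is hard to derive.

Do the simulated tours already tell us how long to run the original chain? In general they do not. A rotation on a cycle has bounded tours and never converges. We show that the answer is yes for two large classes of samplers. Call a kernel *positive reversible* if it is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. Independence samplers, single Gibbs updates, random-scan Gibbs samplers and lazy Metropolis–Hastings kernels have this property. For such a kernel, and for every minorization,

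$$\|\nu P^n-\pi\|\le\Pr(T^*>n).\tag{3}$$

For a product of $k$ positive reversible kernels, which need not itself be reversible, we prove that

$$\|\nu P^n-\pi\|\le17\Pr(31kS>n),\tag{4}$$

where $S$ is a sum of a Geometric$(1/2)$ number of independent copies of $T^*$. Neither bound involves a drift function or a measure of aperiodicity.

Now let $M$ be the longest of the $m$ tours. Since $\hat p_t=0$ for $t>M$, inequality (3) gives $\|\nu P^M-\pi\|\le\Delta_m$. Thus, for a positive reversible chain, any guarantee for $\hat\pi$ obtained through (2) also holds for the chain run for $M$ steps. The chain usually does much better. With geometric tails its expected error is $O(m^{-1}\log m)$, whereas the error of $\hat\pi$ is no smaller than order $m^{-1/2}$ unless $\nu=\pi$.

The closest earlier result is due to Jerison (2019, Theorem 1.2), who builds on Baxendale (2005). For positive reversible chains it gives

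$$\|\nu P^n-\pi\|\le\tfrac12\{\mu\Pr(T^*>2n+1)\}^{1/2},$$

where $\mu$ is the mean tour length. For polynomial tails this has half the correct exponent. Coupling arguments (Pitman; 1974) recover the exponent, but with constants that depend on how nearly periodic the tours are. Bound (3) has the correct exponent and the best constant. Inequalities of this kind are known for renewal processes with decreasing failure rate (Brown; 1980). Our short proof of (3) extends to arbitrary minorizations an argument that Hermon, Lacoin and Peres (2016, Lemma 3.5) give for the hitting time of one state in a finite lazy chain. The proof of (4) is different, and we know of no earlier bound of this form for deterministic scans.

On the statistical side, Chen and Botev (2018) use tours to estimate a total variation bound for geometrically ergodic chains. Jerison (2026) gives data-dependent confidence bands for regenerative chains under an exponential tail bound. Biswas, Jacob and Vanetti (2019) estimate convergence bounds from coupled chains. The finite-sample bound below requires neither a tail bound nor a coupling, but it concerns a conditioned version of $\pi$. We explain why some such qualification is unavoidable.

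Section 2 fixes notation, and Section 3 states the convergence bounds. Section 4 compares the longest tour with $\hat\pi$. Section 5 gives the finite-sample guarantee, which Sections 6 and 7 apply to the two examples of HJR. Proofs are in the appendices.

## 2 Minorization and Tours

Throughout, $P$ is a $\pi$-irreducible, positive Harris recurrent kernel on a countably generated space, with invariant probability measure $\pi$. We assume that

$$K(x,dy):=P(x,dy)-s(x)\nu(dy)\ge0 ,$$

where $\nu$ is a probability measure, $0\le s\le1$ and $\pi(s)>0$. In the split chain (Nummelin; 1984), a transition from $x$ is a *regeneration* with probability $s(x)$, in which case the new state has law $\nu$. Mykland, Tierney and Yu (1995) explain how to identify regenerations in a simulation.

Let $\tau\ge1$ be the time of the first regeneration, so that $\Pr_x(\tau>n)=K^n1(x)$ and $\Pr_x(\tau=j)=K^{j-1}s(x)$. When no starting point is indicated, the chain starts from $\nu$ and $\tau$ is a tour length. Put $\mu=\mathrm E\tau<\infty$. Theorem 1 of HJR states that (1) holds with

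$$p_t=\frac{\Pr(\tau\ge t)}{\mu},\qquad p_tQ_t=\frac{\nu K^{t-1}}{\mu}.$$

It follows that $\pi(s)=1/\mu$, that $w:=d\nu/d\pi$ can be taken in $[0,\mu]$, and that $\Pr_\pi(\tau=j)=p_j$. So $T^*$ is also the time that the stationary chain needs to regenerate. Write

$$\varepsilon_n=\Pr(T^*>n)=\mathrm E(\tau-n)_+/\mu .$$

Let $u_0=1$, and let $u_j=\nu P^{j-1}s$ be the probability of a regeneration at time $j\ge1$. Decomposing on the first and on the last regeneration gives, for any initial law $\lambda$,

$$\lambda P^n=\lambda K^n+\sum_{j=1}^n\Pr\nolimits_\lambda(\tau=j)\,\nu P^{n-j},\tag{5}$$

$$\nu P^n=\sum_{j=0}^nu_j\,\nu K^{n-j}=\sum_{t=1}^{n+1}\mu u_{n+1-t}\,p_tQ_t .\tag{6}$$

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\pi)$, and $P^*$ for the adjoint of $P$. The density of $\nu P^n$ with respect to $\pi$ is $P^{*n}w$.

## 3 Bounding the Distance to $\pi$

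Let $\tau_\lambda$ denote a first regeneration time from the initial law $\lambda$, independent of the other variables that appear with it.

**Theorem 1.** *Suppose that $P$ is positive reversible. Then, for all $n\ge0$,*

$$\nu P^n(dy)\ge\Pr\nolimits_y(\tau\le n)\,\pi(dy).$$

*Consequently, for every initial law $\lambda$,*

$$\|\nu P^n-\pi\|\le\varepsilon_n\qquad\text{and}\qquad\|\lambda P^n-\pi\|\le\Pr(\tau_\lambda+T^*>n).$$

*Moreover, $\|P^nw-1\|_2^2\le\varepsilon_{2n+1}/(1-\varepsilon_{2n+1})$.*

*Proof.* See Appendix A. □

Since $1-\varepsilon_{2n+1}\ge1/\mu$, the last inequality also sharpens Jerison's bound $\mu\varepsilon_{2n+1}$ on the same quantity.

**Remark 1.** *If $P$ is only reversible, apply Theorem 1 to $(I+P)/2$ with small function $s/2$. Then a run of $P$ from $\nu$, of independent length $B\sim\mathrm{Binomial}(n,1/2)$, ends within $\Pr(T^*>B)$ of $\pi$.*

We now turn to deterministic scans. Let $T_1^*,T_2^*,\dots$ be independent copies of $T^*$, and let $G$ be independent of them with $\Pr(G=j)=2^{-j}$ for $j\ge1$. Set $S=T_1^*+\cdots+T_G^*$.

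**Theorem 2.** *Suppose that $P=P_1\cdots P_k$, where each $P_i$ is positive reversible with respect to $\pi$. Then, for every minorization of $P$, every $n\ge0$ and every initial law $\lambda$,*

$$\|\nu P^n-\pi\|\le17\Pr(31kS>n)\qquad\text{and}\qquad\|\lambda P^n-\pi\|\le17\Pr(\tau_\lambda+31kS>n).$$

*Proof.* See Appendix B. □

The variable $S$ inherits from $T^*$ any finite moment, and also the existence of a moment generating function near zero. If $\varepsilon_n$ is regularly varying, then $\Pr(S>n)\sim2\varepsilon_n$ (Embrechts, Goldie and Veraverbeke; 1979). The next result addresses sharpness.

**Proposition 1.**

*(a) For any chain as in Section 2, if $\varepsilon_n$ is regularly varying, then $\liminf_n\|\nu P^n-\pi\|/\varepsilon_n\ge1$.*

*(b) For each $k\ge8$, there is a product of $k$ conditional expectation kernels on a finite space, and a minorization of it, such that $\mathrm ES\le10k$ and $\|\nu P^n-\pi\|\ge1/2$ whenever $n+1\le k^2/512$.*

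*Proof.* See Appendix C. □

Under regular variation, part (a) shows that $\|\nu P^n-\pi\|\sim\varepsilon_n$ in Theorem 1, and that Theorem 2 has the correct order in $n$. By part (b) and Markov's inequality, the factor $31k$ cannot be replaced by $o(k)$, whatever fixed constant replaces 17.

Regular variation occurs already among the *holding chains*

$$P(x,\cdot)=\{1-s(x)\}\delta_x+s(x)\nu .\tag{7}$$

These are reversible with respect to $\pi(dx)\propto\nu(dx)/s(x)$. They are positive because $\langle f,Pf\rangle=\pi\{(1-s)f^2\}+\mu\,\pi(sf)^2$. If $s(x)=x$ on $(0,1]$ and $\nu$ is Beta$(b,1)$ with $b>1$, then $\varepsilon_n\sim\Gamma(b)n^{1-b}$.

## 4 Estimating the Burn-in

Let $\tau_1,\dots,\tau_m$ be independent tour lengths. The estimate of HJR is

$$\hat p_t=\frac{\#\{i:\tau_i\ge t\}}{\tau_1+\cdots+\tau_m}.$$

We compare $\hat\pi$ with the following procedure.

Algorithm L:

1. `Simulate` $m$ `tours and let` $M$ `be the length of the longest.`
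2. `Start a fresh chain from` $\nu$ `and return its state after` $M$ `steps.`

Given the pilot sample, the output has law $\nu P^M$. Each draw costs $M$ steps and involves no rejection.

**Theorem 3.**

*(a) If $P$ is positive reversible, then, for every pilot sample,*

$$\|\nu P^M-\pi\|\le\varepsilon_M\le\Delta_m .$$

*(b) For any chain as in Section 2,*

$$\mathrm E\varepsilon_M=\frac{\mathrm ED_{m+1}}{(m+1)\mu},$$

*where $D_{m+1}$ is the difference between the two longest of $m+1$ tours. If $\mathrm E\tau^r<\infty$ for some $r\ge1$, then $\mathrm E\varepsilon_M=o(m^{1/r-1})$. If $\tau$ has a moment generating function near zero, then $\mathrm E\varepsilon_M=O(m^{-1}\log m)$.*

*(c) If $P$ is positive reversible, $\mathrm E\tau^2<\infty$ and $\nu\ne\pi$, then, as $m\to\infty$,*

$$\frac{\|\nu P^M-\pi\|}{\|\hat\pi-\pi\|}\to0\quad\text{in probability}.$$

*(d) If $P$ is as in Theorem 2, then, for every pilot sample and every integer $J\ge1$,*

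$$\|\nu P^{31kJM}-\pi\|\le17\,(2^{-J}+2\varepsilon_M).$$

*Proof.* See Appendix D. □

The identity in (b) is a leave-one-out formula for missing mass, in the manner of Good (1953). Part (c) compares actual errors, and its moment condition is weaker than the one HJR use to choose $m$. Taking $J=\lceil\log_2m\rceil$ in (d) gives an error of $o_P(m^{-1/2})$ for any deterministic-scan Gibbs sampler as in Section 2 whose tours have finite variance.

## 5 A Guarantee for Finite Samples

Tour lengths alone cannot certify closeness to $\pi$ at any fixed sample size. To see this, take (7) on $\{0,1\}$ with $\nu(\{1\})=\eta$, $s(0)=1$ and $s(1)=\eta^2$. With probability at least $1-m\eta$, all $m$ tours have length one, just as they would for independent sampling. Yet $\pi(\{1\})\to1$ as $\eta\to0$, while $\nu P^n(\{1\})\le(n+1)\eta$.

For positive reversible chains, states from which regeneration is slow are the only obstruction. Define

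$$\pi_n(dy)=\frac{\Pr_y(\tau\le n)\,\pi(dy)}{1-\varepsilon_n},\qquad n\ge1 .$$

This is $\pi$ conditioned on regeneration within $n$ steps. Also let $e_n=\mathrm E(\tau-n\mid\tau>n)$, with $e_n=0$ if $\Pr(\tau>n)=0$.

**Theorem 4.** *Suppose that $P$ is positive reversible. Fix an integer $N\ge1$ and $\alpha\in(0,1)$. Simulate tours until their total length is at least $N$, and let $M$ be the length of the longest. Then, with probability at least $1-\alpha$, both*

$$\|\nu P^M-\pi_M\|\le\frac{3M\log(1/\alpha)}{N}\qquad\text{and}\qquad\|\nu P^M-\pi\|\le\frac{e_M\log(1/\alpha)}{N}.$$

*The same is true if $M$ is the longest of $N$ tours.*

*Proof.* See Appendix E. □

The first bound is computed from the simulation alone. It remains valid when the run has missed a mode carrying most of the mass of $\pi$. The second shows that an upper bound on the mean excess $e_M$ is enough to certify closeness to $\pi$ itself. The ratio $M/N$ is an analogue of the maximum-to-sum diagnostic that Chatterjee and Diaconis (2018) propose for importance sampling.

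## 6 A Toy Example

HJR consider the independence sampler with target Exp(1) and proposal Exp($\theta$). Every independence sampler is positive reversible. Indeed, if $q$ is the proposal and $\omega=d\pi/dq$, then the accepted moves contribute

$$\iint f(x)f(y)\min\{\omega(x),\omega(y)\}\,q(dx)\,q(dy)\ge0$$

to $\langle f,Pf\rangle$, and the rejections contribute a nonnegative term.

Table 1 applies Theorem 4 to the longest tours that HJR report from initial samples of size $N=2.5\times10^5$. No new simulation is involved. We omit their case $\theta=0.75$, where the minorization has $\nu=\pi$.

Table 1: Upper 90% Confidence Bounds on $\|\nu P^M-\pi_M\|$

| $\theta$ | $M$ | bound |
|---|---|---|
| 1.5 | 141 | 0.0039 |
| 2.5 | 2472 | 0.069 |

Both samplers are subgeometric. Neither bound depends on a moment condition beyond positive recurrence.

## 7 A Linear Mixed Model

The second example of HJR is a two-block Gibbs sampler. It updates the precision parameters given the vector $\xi$ of fixed and random effects, and then updates $\xi$. The $\xi$-marginal chain is positive reversible (Liu, Wong and Kong; 1994). Both the transition kernel and the small function depend on the current state only through $\xi$. Hence the marginal chain inherits the minorization, with the same law for $\tau$.

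Theorems 1, 3 and 4 therefore apply to the $\xi$-chain. Bounds on its distance to stationarity pass to the joint chain after one further sweep.

HJR report a longest tour of 248 among $5\times10^5$. With 90% confidence, 248 sweeps from $\nu$ thus bring $\xi$ within $0.0035$ of its posterior conditioned on regeneration within 248 sweeps. The distance to the unconditioned posterior is at most $\varepsilon_{248}$, which is no larger than the error $\Delta_m$ of the weights estimated from that sample.

## Appendices

We repeatedly use the fact that two probability measures which both dominate a measure of mass $c$ are within $1-c$ of each other.

### A Proof of Theorem 1

Following Jerison (2019), put

$$a_j=\nu P^jw=1+\langle w-1,P^j(w-1)\rangle .$$

By the spectral theorem, $a_j$ is nonincreasing and $a_j\ge1$. By reversibility, $\nu P^n$ has density $P^nw$. Apply (5) with $\lambda=\delta_y$ to the function $w$. For $n\ge1$, this gives

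$$P^nw(y)\ge\sum_{j=1}^n\Pr\nolimits_y(\tau=j)\,a_{n-j}\ge a_{n-1}\Pr\nolimits_y(\tau\le n).\tag{8}$$

The first assertion follows, the case $n=0$ being trivial. The minorizing measure lies below $\pi$ and has mass $1-\varepsilon_n$, so $\|\nu P^n-\pi\|\le\varepsilon_n$. By (5) and convexity,

$$\|\lambda P^n-\pi\|\le\Pr\nolimits_\lambda(\tau>n)+\sum_{j=1}^n\Pr\nolimits_\lambda(\tau=j)\,\|\nu P^{n-j}-\pi\| ,\tag{9}$$

and the right side is at most $\Pr(\tau_\lambda+T^*>n)$. Finally, integrating (8) at time $2n+1$ against $\pi$ gives $1\ge a_{2n}(1-\varepsilon_{2n+1})$, and $\|P^nw-1\|_2^2=a_{2n}-1$. □

### B Proof of Theorem 2

The idea is that averaging over a delay of length $T^*$ nearly produces $\pi$, and that a scan is nearly insensitive to such a delay. We first quantify the second statement. For products of projections it is the known Ritt property (Delyon and Delyon; 1999; Badea and Seifert; 2016). We need an explicit constant.

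**Lemma 1.** *If $A=P$ or $A=P^*$, then the operator norm of $A^N(I-A)$ on $L^2(\pi)$ is at most $k/(N+1)$.*

*Proof.* It suffices to treat $P$. Let $B_i=(I-P_i)^{1/2}$. This is a contraction, and

$$\|B_ih\|_2^2\le\|h\|_2^2-\|P_ih\|_2^2$$

because $I-P_i\le I-P_i^2$. Given $f$ and $g$, define $f_{k+1}=f$, $f_i=P_if_{i+1}$, $g_0=g$ and $g_i=P_ig_{i-1}$. Telescoping gives

$$\sum_i\|B_if_{i+1}\|_2^2\le V(f):=\|f\|_2^2-\|Pf\|_2^2 ,$$

$$\sum_i\|B_ig_{i-1}\|_2^2\le V^*(g):=\|g\|_2^2-\|P^*g\|_2^2 .$$

Since $g-g_{i-1}=\sum_{j<i}B_j^2g_{j-1}$, we have

$$\|B_ig\|_2\le\sum_{j\le i}\|B_jg_{j-1}\|_2\le\{kV^*(g)\}^{1/2}.$$

Also $(I-P)f=\sum_iB_i^2f_{i+1}$, so

$$|\langle(I-P)f,g\rangle|\le\sum_i\|B_if_{i+1}\|_2\|B_ig\|_2\le k\{V(f)V^*(g)\}^{1/2}.$$

For each $0\le j\le N$, we can write $\langle P^N(I-P)f,g\rangle=\langle(I-P)P^jf,P^{*(N-j)}g\rangle$. Sum over $j$ and apply Cauchy–Schwarz. The sums of $V(P^jf)$ and $V^*(P^{*j}g)$ telescope, leaving

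$$(N+1)\,|\langle P^N(I-P)f,g\rangle|\le k\|f\|_2\|g\|_2 .\qquad\square$$

Let $c=4k+1$, $b_L=1-\varepsilon_L$ and $\beta_i=\Pr(S>i)$. Let $L_0\ge1$ be the least $L$ with $b_L\ge1/2$. Conditioning on $T_1^*$ and on whether $G=1$ gives

$$\beta_i=\varepsilon_i+\frac12\sum_{t=1}^ip_t\beta_{i-t}.\tag{10}$$

**Lemma 2.** *Let $(A,v)$ be either $(P^*,w)$ or $(P,\mu s)$. If $i\ge L_0$ and $n\ge3ci$, then $\|A^nv-1\|_2^2\le16\beta_i$.*

*Proof.* In both cases $0\le v\le\mu$, $\pi(v)=1$ and

$$\sum_{t=1}^np_tA^{n-t}v\le1\qquad\pi\text{-a.e.}\tag{11}$$

For $(P^*,w)$, this follows from (5) with $\lambda=\pi$. For $(P,\mu s)$, the $t$th term at $x$ is $P^{n-t}s(x)\Pr(\tau\ge t)$. This is the probability, starting from $x$, that the last regeneration in $\{1,\dots,n\}$ occurs at time $n-t+1$. These events are disjoint.

Put $f_n=A^nv-1$ and $x_n=\|f_n\|_2$. Then $x_n$ is nonincreasing and $x_0^2\le\mu=1/b_1$. Fix $L\ge1$ and $n\ge cL$. By (11), the function $\sum_{t\le L}p_tA^{n-t}v$ takes values in $[0,1]$, and it has mean $b_L$. Its variance is therefore at most $b_L\varepsilon_L$, that is,

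$$\Big\|\sum_{t\le L}p_tf_{n-t}\Big\|_2\le(b_L\varepsilon_L)^{1/2}.$$

For $t\le L$, Lemma 1 gives

$$\|f_{n-t}-f_n\|_2=\Big\|\sum_{j=0}^{t-1}A^{4kt+j}(I-A)f_{n-ct}\Big\|_2\le\frac{x_{n-ct}}4 .$$

Writing $b_Lf_n=\sum_{t\le L}p_tf_{n-t}+\sum_{t\le L}p_t(f_n-f_{n-t})$, we obtain

$$x_n\le\Big(\frac{\varepsilon_L}{b_L}\Big)^{1/2}+\frac1{4b_L}\sum_{t=1}^Lp_t\,x_{n-ct}\qquad(n\ge cL).\tag{12}$$

We use (12) twice. The first use removes the dependence on $\mu$. We claim that

$$x_n\le2b_L^{-1/2}\qquad(n\ge2cL).\tag{13}$$

This holds for $L=1$. For $L\ge2$, let $l=\lfloor L/2\rfloor$. Since $p_t$ is nonincreasing and $L\le3l$, we have $b_L\le3b_l$. Each index $n-ct$ in (12) is at least $cL\ge2cl$. By induction, $x_n\le(1+\sqrt3/2)\,b_L^{-1/2}$, which proves (13).

For the second use, put $z_i=x_{2cL_0+ci}$. We show by induction that $z_i^2\le16\beta_i$ for all $i\ge0$. If $i<L_0$, then (13) gives $z_i^2\le8\le16\varepsilon_i\le16\beta_i$. If $i\ge L_0$, then (12) with $L=i$ gives

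$$z_i\le(2\varepsilon_i)^{1/2}+\frac12\sum_{t=1}^ip_tz_{i-t}.$$

Squaring and using Jensen's inequality, the induction hypothesis and (10), we get

$$z_i^2\le4\varepsilon_i+\frac12\sum_{t=1}^ip_tz_{i-t}^2\le16\beta_i .$$

The lemma follows because $2cL_0+ci\le3ci$ when $i\ge L_0$. □

To prove the theorem, let $i=\lfloor n/(31k)\rfloor$, so that $\beta_i=\Pr(31kS>n)$. If $i<L_0$, then $\beta_i>1/2$ and there is nothing to prove.

Otherwise, for each $t\le i$ we have $n-t\ge(31k-1)i\ge6ci$. Write $n-t=a+b$ with $a,b\ge3ci$. By Lemma 2 and Cauchy–Schwarz,

$$|\mu u_{n+1-t}-1|=|\langle P^{*a}w-1,\;P^b(\mu s)-1\rangle|\le16\beta_i .$$

By (1) and (6), both $\pi$ and $\nu P^n$ dominate $(1-16\beta_i)_+\sum_{t\le i}p_tQ_t$. Hence

$$\|\nu P^n-\pi\|\le16\beta_i+\varepsilon_i\le17\beta_i .$$

The bound for general $\lambda$ follows from (9), which does not use reversibility. □

### C Proof of Proposition 1

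(a) This is a standard renewal calculation. Fix $\delta>0$. The expected number of regenerations in any $j+1$ consecutive times is at most $u_0+\cdots+u_j$. By the elementary renewal theorem, this is at most $(1+\delta)(j+1)/\mu+C$ for a constant $C$ that does not depend on $j$.

Let $\phi(y)=\Pr_y(\tau>t)$, so that $\pi(\phi)=\varepsilon_t$. By (6) and summation by parts,

$$\nu P^n\phi=\sum_{j=0}^nu_{n-j}\Pr(\tau>t+j)\le(1+\delta)(\varepsilon_t-\varepsilon_{t+n+1})+C\mu p_{t+1}.$$

Therefore

$$\|\nu P^n-\pi\|\ge\varepsilon_{t+n+1}-\delta\varepsilon_t-C\mu p_{t+1}.$$

Let $-\rho$ be the index of regular variation. Note that $p_{t+1}=\varepsilon_t-\varepsilon_{t+1}=o(\varepsilon_t)$. Taking $t=\lfloor\eta n\rfloor$ shows that the lower limit in question is at least $(1+\eta)^{-\rho}-\delta\eta^{-\rho}$. Let $\delta\to0$ and then $\eta\to0$.

(b) On $\mathbb Z_k\times\{0,1\}$, let $\pi$ be the law of $(z,b)$, where $z$ is uniform and $b$ is an independent Bernoulli$(1/k)$ variable. For $i=0,\dots,k-1$, let $P_i$ redraw the state from $\pi$ given

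$$\psi_i=z+ib\pmod k .$$

Under $\pi$, the variables $b$ and $\psi_i$ are independent. So $P_i$ preserves $\psi_i$ and draws a fresh Bernoulli$(1/k)$ value of $b$. Now $\psi_{i+1}=\psi_i+b$ and $\psi_k=\psi_0=z$. Consequently, $P=P_0\cdots P_{k-1}$ adds a Binomial$(k,1/k)$ variable $W$ to $z$, and $P((z,b),\cdot)$ does not depend on $b$. Take $s=I(z=0)$ and $\nu=P((0,0),\cdot)$.

Since $\Pr(W>0)>1/2$, the walk reaches or passes the next multiple of $k$ in expected time at most $2k$. For $j\ge1$,

$$\frac{\Pr(W=j+1)}{\Pr(W=j)}=\frac{k-j}{(j+1)(k-1)}\le\frac12 ,$$

so $\Pr(W=j\mid W\ge j)\ge1/2$ for $1\le j\le k$. Each passage thus lands exactly on the multiple with probability at least $1/2$. The mean hitting time of $z=0$ is therefore at most $4k$ from every state. Hence $\mathrm ET^*\le5k$ and $\mathrm ES\le10k$.

Under $\nu P^n$, the coordinate $z$ is the residue of a variable with mean $n+1$ and variance at most $n+1$. If $n+1\le k^2/512$, Chebyshev's inequality places this variable strictly within $k/8$ of its mean with probability at least $7/8$. The corresponding residues have $\pi$-mass at most $1/4+1/k\le3/8$. □

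### D Proof of Theorem 3

(a) The first inequality is Theorem 1. The set $\{t>M\}$ has mass $\varepsilon_M$ under $\{p_t\}$ and mass zero under $\{\hat p_t\}$, which gives the second.

(b) We have $\mu\,\mathrm E\varepsilon_M=\mathrm E(\tau_{m+1}-M)_+$. The identity follows by exchangeability from

$$\sum_{i=1}^{m+1}\big(\tau_i-\max_{j\ne i}\tau_j\big)_+=D_{m+1}.$$

Since $x(1-x)^m\le\min(x,1/m)$ on $[0,1]$, we have for every $n\ge1$

$$\mu\,\mathrm E\varepsilon_M=\sum_{t\ge0}\Pr(\tau>t)\Pr(\tau\le t)^m\le\frac nm+\mathrm E(\tau-n)_+ .$$

If $\mathrm E\tau^r<\infty$, the last term is at most $n^{1-r}\mathrm E(\tau^r;\tau>n)=o(n^{1-r})$. Take $n=\lceil\delta m^{1/r}\rceil$, and let $m\to\infty$ and then $\delta\to0$. For exponential tails, take $n$ to be a sufficiently large multiple of $\log m$.

(c) By (a) and (b), $\sqrt m\,\|\nu P^M-\pi\|\to0$ in probability. Let $\phi=w/\mu$, which takes values in $[0,1]$. Then

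$$\hat\pi(\phi)-\pi(\phi)=\frac{\sum_iZ_i}{\sum_i\tau_i},\qquad Z_i=\sum_{t=1}^{\tau_i}\{Q_t(\phi)-\pi(\phi)\}.$$

Here $|Z_i|\le\tau_i$, and $\mathrm EZ_i=0$ by (1).

Let $j$ be the smallest possible value of $\tau$. For $t\le j$ we have $Q_t=\nu P^{t-1}$. With $a_t$ as in Appendix A, on the event $\{\tau_i=j\}$,

$$Z_i=\frac1\mu\sum_{t=1}^j(a_{t-1}-1)\ge\frac{\|w-1\|_2^2}{\mu}>0 .$$

Thus $Z_i$ has finite, positive variance, and $\sqrt m\{\hat\pi(\phi)-\pi(\phi)\}$ has a nondegenerate normal limit. The claim follows because $\|\hat\pi-\pi\|\ge|\hat\pi(\phi)-\pi(\phi)|$.

(d) Condition on $M$. If $S>JM$, then either $G>J$ or one of $T_1^*,\dots,T_G^*$ exceeds $M$. These events have probabilities $2^{-J}$ and at most $\varepsilon_M\mathrm EG=2\varepsilon_M$. Apply Theorem 2. □

### E Proof of Theorem 4

For $n\ge1$, define $\mu_n=\mathrm E\min(\tau,n)$ and $r_n=\Pr(\tau>n)/\mu_n$. The sequence $r_n$ decreases to zero. We first prove the deterministic bounds

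$$\|\nu P^n-\pi\|\le e_nr_n\qquad\text{and}\qquad\|\nu P^n-\pi_n\|\le3nr_n .\tag{14}$$

The first follows from Theorem 1, since $\varepsilon_n=e_n\Pr(\tau>n)/\mu$ and $\mu\ge\mu_n$.

For the second, let $h(y)=\Pr_y(\tau\le n)$ and $l=\lfloor n/2\rfloor$. By (8), $\nu P^n\ge a_{n-1}\pi(h)\,\pi_n$. Since $2l\ge n-1$ and $h^2\le h$, Cauchy–Schwarz gives

$$a_{n-1}\pi(h)\ge\|P^lw\|_2^2\,\|h\|_2^2\ge(\nu P^lh)^2 .$$

Using (6), we deduce that

$$\|\nu P^n-\pi_n\|\le2\,\nu P^l(1-h)=2\sum_{j=0}^lu_j\Pr(\tau>n+l-j)\le2\Pr(\tau>n)\sum_{j=0}^lu_j .$$

Taking total masses in (6) gives $\sum_{j\le i}u_j\Pr(\tau>i-j)=1$ for every $i$. Summing over $0\le i<l+n$ yields $\mu_n\sum_{j\le l}u_j\le l+n\le3n/2$. This proves (14).

It remains to show that $r_M\le\log(1/\alpha)/N$ with probability at least $1-\alpha$. Fix $n$, and put $q=nr_n\in[0,1]$. Then $\Pr(\tau>n)=q\mu_n/n$ and $\mathrm E(\tau;\tau\le n)=(1-q)\mu_n$. By convexity of the exponential and the inequality $e^q(1-q)\le1$,

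$$\mathrm E(e^{r_n\tau};\tau\le n)\le1-\frac{q\mu_n}n+(e^q-1)(1-q)\frac{\mu_n}n\le1 .$$

Therefore

$$\prod_{i\le j}e^{r_n\tau_i}I(\tau_i\le n),\qquad j\ge0,$$

is a nonnegative supermartingale starting at one. Stop it when the total length first reaches $N$, which takes at most $N$ tours. On $\{M\le n\}$ its stopped value is at least $e^{Nr_n}$. Hence $\Pr(M\le n)\le e^{-Nr_n}$.

Let $n$ be the largest index with $r_n>\log(1/\alpha)/N$. If there is none, the claim is immediate. Otherwise,

$$\Pr\{r_M>\log(1/\alpha)/N\}=\Pr(M\le n)\le\alpha .$$

Continuing the simulation to $N$ tours can only increase $M$ and decrease $r_M$. Both versions of the theorem now follow from (14). □
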